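# A short proof of the existence and uniqueness of the generalized Walras-Wald equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Generalized Walras-Wald Equilibrium (GE), the prices of goods depend on the output and the supplies of factors depend on the factor prices. R. A. Polyak proved that there is exactly one GE when both dependencies are continuous and strongly monotone, the first decreasing and the second increasing. We prove this theorem by clearing the markets one at a time. A single inequality reduces the induction step to the intermediate value theorem. The existence argument works directly on the unbounded orthant and needs no fixed point theorem, separation theorem, truncation or extraction of subsequences. Linear Programming (LP) duality serves only to restate the definition of the GE. Under an additional Lipschitz condition, the standard computation then gives Polyak's Q-linear rate for the projected pseudo-gradient method, with the same step lengths and constants.

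2020 *Mathematics Subject Classification.* Primary 90C33; Secondary 91B50, 47H05.

*Key words and phrases.* Generalized equilibrium, complementarity, strong monotonicity, intermediate value theorem.

## 1. Introduction

The LP model of resource allocation is the dual pair

$$\max\{(c,X)\mid AX\le b,\ X\in\mathbf R^n_+\},\qquad \min\{(b,\Lambda)\mid A^T\Lambda\ge c,\ \Lambda\in\mathbf R^m_+\}. \tag{1}$$

The LP duality theorem [6] says that a feasible vector $x$ of the first problem and a feasible vector $\lambda$ of the second are both optimal if and only if

$$(c,x)=(b,\lambda). \tag{2}$$

The "if" part follows at once from $(c,X)\le(\Lambda,AX)\le(b,\Lambda)$, which holds for all feasible $X$ and $\Lambda$.

In (1) neither prices nor supplies react to the market. Zuchovitsky, Polyak and Primak [17] let both react, replacing $c$ and $b$ by functions $c(x)$ and $b(\lambda)$, and so arrived at the GE. Polyak [14, Theorem 1] showed that continuity and strong monotonicity of $-c$ and $b$ guarantee exactly one GE. Adding a Lipschitz condition, he showed that a simple adjustment of outputs and prices converges to it linearly [14, Theorem 2].

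His existence proof passes from (1) to a saddle point problem, a two-person game and a variational inequality. It then restricts the game to a ball, applies Kakutani's theorem to the best response map, and removes the ball by an a priori bound.

Our purpose is to replace all of this by a one-dimensional argument. We freeze one variable and clear the other markets by induction. Cleared markets can be deleted from the strong monotonicity inequality. What remains of that inequality shows that the imbalance in the last market is a continuous function of the frozen variable and decreases at least linearly. So the last market can be cleared too.

Section 2 fixes the model. Section 3 reviews the earlier proofs and says what we borrow from them. Section 4 contains the proof of existence and uniqueness, and Section 5 derives the convergence rate. A few remarks close the paper.

## 2. The problem and the assumptions

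The economy has $n$ goods and $m$ factors. It is described by a real $m\times n$ technological matrix $A$, a price function $c:\mathbf R^n_+\to\mathbf R^n$ and a factor function $b:\mathbf R^m_+\to\mathbf R^m$. Norms are Euclidean.

Following [14], we call $c$ and $b$ *well defined* if they are continuous and there are $\alpha,\beta>0$ with

$$(c(x)-c(x'),x-x')\le-\alpha\|x-x'\|^2,\quad\forall x,x'\in\mathbf R^n_+, \tag{3}$$

$$(b(\lambda)-b(\lambda'),\lambda-\lambda')\ge\beta\|\lambda-\lambda'\|^2,\quad\forall\lambda,\lambda'\in\mathbf R^m_+. \tag{4}$$

A pair $y^*=(x^*,\lambda^*)$ in $\Omega=\mathbf R^n_+\times\mathbf R^m_+$ is a *GE* if

$$x^*\in\operatorname{Argmax}\{(c(x^*),X)\mid AX\le b(\lambda^*),\ X\in\mathbf R^n_+\}, \tag{5}$$

$$\lambda^*\in\operatorname{Argmin}\{(b(\lambda^*),\Lambda)\mid A^T\Lambda\ge c(x^*),\ \Lambda\in\mathbf R^m_+\}. \tag{6}$$

(The "max" in formula (10) of [14] is a misprint for "min"; compare formula (41) there.)

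In [14] the matrix $A$ is also nonnegative, with no zero row or column, and $c$ and $b$ take nonnegative values. We need none of these restrictions. The restriction on $c$ has to be dropped in any case, since (3) gives $c_1(\tau e_1)\le c_1(0)-\alpha\tau$, which is negative for large $\tau$. Here $e_j$ is the $j$-th coordinate vector.

## 3. Walras-Wald equilibrium and the earlier existence proofs

Finding a GE is a complementarity problem for a continuous strongly monotone map. The unique solvability of such problems, which is Lemma 2 below, is due to Karamardian [9]; see also [5, Theorem 2.3.3]. That result holds the whole difficulty, so we prove it rather than quote it. The earlier approaches known to us are of four kinds.

*Topological proofs.* One solves the problem on a compact convex set by the theorem of Brouwer or Kakutani, or by degree theory, and then shows that the truncation is inactive. This is the approach of [5], [7] and [14]. Kuhn [10] had used Kakutani's theorem for the model with fixed supplies. These proofs are short only when the topological theorem is taken for granted.

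*Contraction proofs.* Following Zarantonello [16], one applies Banach's principle to a small step along the operator. This requires a Lipschitz condition, which the existence theorem does not assume. An example at the end of Section 5 shows the obstruction.

*Convexity proofs.* Following Minty [11], one replaces the problem by an infinite system of linear inequalities. Finite subsystems are solved by a separation, minimax or intersection theorem (see, e.g., [4]), and the whole system by compactness. A limit along segments leads back to the original problem. Crouzeix [2] proves solvability of monotone variational inequalities on compact sets by very elementary means. We know that note only through its abstract. To reach the GE from any result for compact sets, one must still truncate $\Omega$ and remove the truncation.

*Inductive proofs.* These are the closest to ours. Wald [15] proved existence for the model with fixed supplies by induction combined with an intermediate value argument. John [8] recast Wald's proof in terms of a variational inequality and showed that convexity of the solution sets of the subsystems is enough for the induction. Amoroso had attempted a similar scheme in 1928 (see [1]), and Dini's proof of the implicit function theorem has the same shape (see [13]).

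The plan of an induction with a one-dimensional step is therefore classical. Our contribution is to run it over all $n+m$ markets of the GE, goods and factors alike, and to reduce the step to the single inequality (11). Every subproblem is then the same problem on a smaller orthant, and its solution is a single point. Inequality (11) is akin to the usual sensitivity estimates for strongly monotone problems [3]. It supplies both the continuity and the change of sign that the intermediate value theorem requires, so no separate boundedness, closed graph or limit argument is needed.

## 4. Existence and uniqueness of the GE

Put $N=n+m$ and $\gamma=\min\{\alpha,\beta\}$. For $y=(x,\lambda)\in\Omega=\mathbf R^N_+$, the *pseudo-gradient* of [14] is

$$g(y)=\big(c(x)-A^T\lambda,\ Ax-b(\lambda)\big). \tag{7}$$

Its components are the unit profits on the goods and the excess demands for the factors. We say that *market $i$ clears at $y$* if

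$$g_i(y)\le0\quad\text{and}\quad y_i\,g_i(y)=0. \tag{8}$$

The first lemma restates the problem in these terms. Both of its assertions appear in [14].

**Lemma 1.** *A point $y\in\Omega$ is a GE if and only if all $N$ markets clear at $y$. If $c$ and $b$ are well defined, then $g$ is continuous and*

$$\gamma\|y-z\|^2\le\sum_{i=1}^N\big(g_i(z)-g_i(y)\big)(y_i-z_i),\quad\forall y,z\in\mathbf R^N_+. \tag{9}$$

*Proof.* The inequality $g(y)\le0$ says that $x$ and $\lambda$ are feasible in (1) with the data $c(x)$, $b(\lambda)$. Also $\sum_i y_ig_i(y)=(c(x),x)-(b(\lambda),\lambda)$, because the terms containing $A$ cancel. By (2), $y$ is a GE if and only if $g(y)\le0$ and this sum is zero. A sum of nonpositive terms is zero exactly when each term is, which gives (8).

For $z=(x',\lambda')$, the same cancellation turns the right side of (9) into

$$-(c(x)-c(x'),x-x')+(b(\lambda)-b(\lambda'),\lambda-\lambda').$$

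So (9) follows from (3) and (4). Continuity is clear from (7). □

The second lemma is the substance of the proof.

**Lemma 2.** *Let $g:\mathbf R^N_+\to\mathbf R^N$ be any continuous map satisfying (9) with some $\gamma>0$. Then there is exactly one point at which all markets clear.*

*Proof.* If market $i$ clears at both $y$ and $z$, then

$$\big(g_i(z)-g_i(y)\big)(y_i-z_i)=g_i(z)y_i+g_i(y)z_i\le0, \tag{10}$$

so (9) stays true when its $i$-th term is deleted. If all markets clear at both points, deleting all terms gives $y=z$. This proves uniqueness.

We prove existence by induction on $N$. For $N=0$ the orthant is a single point and there is nothing to clear. Let $N\ge1$ and freeze $y_N=\tau\ge0$. As a function of the other variables, $(g_1,\dots,g_{N-1})$ is continuous and satisfies (9), since the $N$-th term vanishes when $y_N=z_N$. Hence there is a point $y(\tau)$, with last coordinate $\tau$, at which markets $1,\dots,N-1$ clear.

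Put $h(\tau)=g_N(y(\tau))$. Deleting the first $N-1$ terms from (9) gives, for $0\le\sigma<\tau$,

$$\gamma(\tau-\sigma)^2\le\gamma\|y(\tau)-y(\sigma)\|^2\le\big(h(\sigma)-h(\tau)\big)(\tau-\sigma). \tag{11}$$

If $h(0)\le0$, all markets clear at $y(0)$. Otherwise let $T=h(0)/\gamma>0$. The outer terms of (11) give $h(\sigma)-h(\tau)\ge\gamma(\tau-\sigma)$, so $h$ is decreasing and $h(T)\le0$. On $[0,T]$ the right side of (11) is therefore at most $(h(0)-h(T))(\tau-\sigma)$. Thus $y(\cdot)$ is continuous on $[0,T]$, and so is $h=g_N(y(\cdot))$. By the intermediate value theorem, $h(\tau^*)=0$ for some $\tau^*\in[0,T]$. All markets clear at $y(\tau^*)$. □

**Theorem 1.** *If $c$ and $b$ are continuous and satisfy (3) and (4), then for every real $m\times n$ matrix $A$ there is exactly one GE.*

*Proof.* By Lemma 1, the map (7) satisfies the hypotheses of Lemma 2, and the GEs are the points at which all its markets clear. □

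## 5. Convergence of the projected pseudo-gradient method

Write $[v]_+$ for the vector with components $\max\{v_i,0\}$. Given $y^0\in\Omega$ and a step length $t>0$, the method of [14] is

$$y^{s+1}=[y^s+tg(y^s)]_+,\quad s=0,1,\dots \tag{12}$$

For this section only, we add the Lipschitz condition

$$\|g(y)-g(z)\|\le L\|y-z\|,\quad\forall y,z\in\Omega. \tag{13}$$

The computation below is the standard one, used also in [14]. We include it so that both theorems of [14] are proved here. Because (8) is stated coordinate by coordinate, no lemmas about projections onto convex sets are required.

**Theorem 2.** *Let $c$ and $b$ be well defined, let (13) hold, and let $y^*$ be the GE. For $0<t<2\gamma L^{-2}$ and any $y^0\in\Omega$, the sequence (12) satisfies*

$$\|y^{s+1}-y^*\|^2\le q(t)\|y^s-y^*\|^2,\qquad q(t)=1-2t\gamma+t^2L^2. \tag{14}$$

*Here $0\le q(t)<1$, and $q(t)>0$ if $A\ne0$. The ratio $q(t)$ is smallest at $t=\gamma L^{-2}$, and for this step*

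$$\|y^{s+1}-y^*\|\le\big(1-\gamma^2L^{-2}\big)^{1/2}\|y^s-y^*\|. \tag{15}$$

*Proof.* By (8), for each $i$ either $g_i(y^*)=0$, or $y_i^*=0$ and $g_i(y^*)<0$. Hence $y^*=[y^*+tg(y^*)]_+$. Taking positive parts does not increase the distance between two real numbers, so

$$\begin{aligned}\|y^{s+1}-y^*\|^2&\le\|y^s-y^*+t(g(y^s)-g(y^*))\|^2\\&=\|y^s-y^*\|^2+2t\big(g(y^s)-g(y^*),y^s-y^*\big)+t^2\|g(y^s)-g(y^*)\|^2.\end{aligned}$$

Now (9) and (13) give (14), and $q(t)<1$ because $tL^2<2\gamma$.

Applying (13) to $y=(e_j,0)$ and $z=0$, and using (3), we get $L^2\ge\alpha^2+\|Ae_j\|^2$ for every $j$. So $L\ge\gamma$, with strict inequality if $A\ne0$. The remaining claims follow from

$$q(t)=1-\gamma^2L^{-2}+L^2(t-\gamma L^{-2})^2.\qquad\square$$

The map in (12) need not be a contraction under the hypotheses of Theorem 1 alone. Take $n=m=1$, $A=1$, $b(\lambda)=\lambda$ and $c(x)=2-x-\sqrt[3]{x-1}$. These functions are well defined and the GE is $(1,1)$. Yet for every $t>0$ the map $y\mapsto[y+tg(y)]_+$ fails to be Lipschitz in each neighborhood of the GE.

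## 6. Concluding remarks

The existence part of Theorem 1 uses only the one-line "if" part of (2). The "only if" part is used for uniqueness, where it cannot be avoided, because uniqueness implies it. Indeed, let $\bar x$ and $\bar\lambda$ be optimal in (1) for constant data $\bar c$ and $\bar b$. Then $(\bar x,\bar\lambda)$ is a GE for $c(x)=\bar c+\bar x-x$ and $b(\lambda)=\bar b+\lambda-\bar\lambda$. If the GE is unique, it is the point given by Lemma 2, and hence $(\bar c,\bar x)=(\bar b,\bar\lambda)$.

The proof of Lemma 2 uses the sum in (9) only by deleting nonpositive terms from it. For $y\ne z$ such terms can equally be deleted from a maximum, since the left side is positive. The same proof therefore works when the sum in (9) is replaced by its largest term. This gives Moré's theorem [12], that the complementarity problem for a continuous uniform $P$-function has exactly one solution, again from the intermediate value theorem alone.

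The brevity of the argument depends on two features of the GE model: the monotonicity is strong, and $\Omega$ is a product of half-lines. We make no claim about merely monotone operators or general convex sets, for which the approaches of Section 3 remain the appropriate ones.
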